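# Re-Encoding with Mismatched Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lossy source code has been designed for a distortion measure $\rho$. We keep its decoder and replace its encoder by the best one for another distortion measure $\tilde\rho$. What distortion can be guaranteed without knowing which code was designed? For i.i.d. sources and integrable single-letter distortion measures, we show that the best rate-independent guarantee is a single-letter expression comparing two optimal transport costs. When the rate is also known, we obtain three exact results. For Gaussian sources and positive definite quadratic distortion measures, the guarantee is the value of a convex program and is met by a linear prefilter. For finite alphabets and distortion levels above the distortion-rate function, we find the guarantee for encoders limited to subexponentially many black-box calls to the original code. For finite alphabets and rates at which both distortion-rate functions are strictly decreasing, we determine when every asymptotically $\rho$-optimal codebook is also $\tilde\rho$-optimal. For general sources and unrestricted encoders at finite rate, we give only bounds.

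## I. Introduction

### A. Problem Formulation

Let $\{X_i\}_{i\ge1}$ be a source, and let $\rho_n,\tilde\rho_n:\mathcal X^n\times\mathcal Y^n\to\mathbb R_+$ be distortion measures. Niesen, Shah, and Wornell [1] consider an oracle that returns a code $f_n:\mathcal X^n\to\mathcal Y^n$ with

$$\mathbb E\rho_n(X^n,f_n(X^n))\le D.$$

They determine how large the $\tilde\rho$-distortion of $f_n$ can be, both with and without a bound $R$ on its rate.

Suppose that we must keep the codebook $\mathcal C=f_n(\mathcal X^n)$ but may choose which codeword to send. We call this *re-encoding*. The resulting distortion is

$$\mathbb E\min_{y^n\in\mathcal C}\tilde\rho_n(X^n,y^n).$$

Our first question is how large this can be if only $D$ is known. Our second question is how large it can be if we also know that $\frac1n\log|\mathcal C|\le R$.

These questions arise whenever a compression standard is reused. A standard typically fixes the decoder and leaves the encoder free. If it was tuned for squared error, one can still write an encoder that targets a perceptual distortion measure. The guarantee in [1] charges the mismatch to the whole code. Here we ask how much of it is built into the decoder.

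### B. Related Work

In the mismatch problem of Lapidoth [2], [3], the encoder uses the wrong distortion measure and the codebook is chosen to compensate. In our problem the encoder uses the right measure, and the codebook is the least favorable one that meets the specification.

Several works design a codebook for a distortion measure that only the encoder will know. This is done for random weights in [4] and for universal variable-length coding in [5], [6]. For an isotropic Gaussian source, [7] proves that some codebook is within $0.11$ bit per dimension of optimal for all quadratic measures at once. These are existence results, and they give no guarantee for a codebook supplied by someone else. In [8] a fixed codec is wrapped in a preprocessor and a postprocessor; the latter changes the codebook. We are not aware of earlier work on the worst case over codebooks.

Our proofs use several known ideas. The transport cost below is, up to sign, Fernique's functional; see [9], which also contains the elementary identity (10). Liu [10] showed that type classes realize this functional asymptotically. We replace one coordinate at a time, as in the usual proof of the contraction principle [11]. Condition (8) is a fixed-input form of the less noisy order of Körner and Marton [12], and we use their tensorization argument. That good source codes imitate a backward memoryless channel is studied in [13]. The binary half of Corollary 6 is a source coding counterpart of a known fact: among binary symmetric-output channels of equal capacity, the binary symmetric channel is the least capable [14], [15].

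### C. Outline of Results

- *What can be promised from the distortion level alone?* Theorem 2 answers the first question for all i.i.d. sources and integrable single-letter distortion measures, at every level above the smallest attainable one. The guarantee holds at every blocklength and can be met without changing the distribution of the transmitted codeword.
- *What if the code is available only as a black box?* For finite alphabets and $D$ above the distortion-rate function, Theorem 3 answers the second question in this model. A memoryless prefilter and one call give the same asymptotic guarantee as subexponentially many adaptive calls.
- *Is searching the codebook better than prefiltering?* For Gaussian sources and positive definite quadratic measures it is not, in the worst case. Theorem 4 answers the second question for this class at all rates. For other sources it can be strictly better (Example 1 and Corollary 6).
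- *When does re-encoding remove the mismatch completely?* Theorem 5 gives a necessary and sufficient condition for asymptotically optimal codebooks, for finite alphabets and strictly decreasing distortion-rate functions. For a uniform $q$-ary source with independent nonconstant weights, all Hamming-optimal codebooks are optimal for weighted Hamming distortion exactly when $q=2$.

### D. Organization

Section II states the results and gives examples. They are proved in Section III. Section IV describes what remains open.

## II. Main Results

The alphabets are Polish spaces, the source is i.i.d. with law $P$, and logarithms are natural. The measures $\rho,\tilde\rho:\mathcal X\times\mathcal Y\to\mathbb R_+$ are measurable, and $\rho_n(x^n,y^n)=\frac1n\sum_i\rho(x_i,y_i)$. We always assume that

$$\mathbb E_P\rho(X,y)<\infty\quad\text{and}\quad\mathbb E_P\tilde\rho(X,y)<\infty\qquad\text{for every }y\in\mathcal Y.\tag{1}$$

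If $\mathcal X$ is finite, we take $P$ to have full support. We write $\mathsf D_\rho(R)$ for the distortion-rate function, $I(Q)$ for the mutual information of a joint law $Q$, and $\mathrm{KL}$ for relative entropy.

A *codebook* is a nonempty finite set $\mathcal C\subset\mathcal Y^n$, and a *code* is a measurable map $f_n$ whose range is a codebook. Put

$$r(\mathcal C)\triangleq\frac1n\log|\mathcal C|,\qquad \rho(\mathcal C)\triangleq\mathbb E\min_{y^n\in\mathcal C}\rho_n(X^n,y^n),$$

and define $\tilde\rho(\mathcal C)$ likewise. For $0\le R\le\infty$ and $D<\infty$, the *re-encoding guarantee* is

$$\mathsf D^{\rm re}(R,D)\triangleq\lim_{\delta\downarrow0}\ \sup\{\tilde\rho(\mathcal C):r(\mathcal C)\le R+\delta,\ \rho(\mathcal C)\le D+\delta\},\tag{2}$$

where all blocklengths are allowed. By construction, it is nondecreasing and upper semicontinuous. For comparison, the mismatch function of [1] is

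$$\mathsf D_{\rho,\tilde\rho}(R,D)\triangleq\sup\{\mathbb E_Q\tilde\rho:Q_{\mathcal X}=P,\ I(Q)\le R,\ \mathbb E_Q\rho\le D\}.\tag{3}$$

### A. Single-Letter Characterizations

We begin with a lower bound. A superposition codebook limits the information that any encoder can convey through each of its layers. Write $U^j=(U_1,\dots,U_j)$.

**Theorem 1.** *Let $U_1,\dots,U_k$ be finite-valued and jointly distributed with $X\sim P$, and let $Y=\phi(U^k)$. Suppose that $I(X;U^k)\le R$ and $\mathbb E\rho(X,Y)\le D$. Then there is a coupling of $U^k$ with some $\tilde X\sim P$ such that*

$$I(\tilde X;U^j)\le I(X;U^j)\quad(1\le j\le k),\qquad \mathbb E\tilde\rho(\tilde X,Y)\le\mathsf D^{\rm re}(R,D).\tag{4}$$

Without a rate constraint, two layers make this bound tight. For a finitely supported law $\mu$ on $\mathcal Y$ and for $\eta\ge0$, define

$$\mathsf T_\rho(\mu)\triangleq\min_{X\sim P,\ Y\sim\mu}\mathbb E\rho(X,Y),\qquad c(\eta)\triangleq\sup_\mu\big(\mathsf T_{\tilde\rho}(\mu)-\eta\mathsf T_\rho(\mu)\big).$$

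The minimum is over couplings and the supremum is over finitely supported laws.

**Theorem 2.** a) *If a code $f_n$ has $\rho$-distortion at most $D$, then for every $\eta\ge0$ its codebook satisfies*

$$\tilde\rho(\mathcal C)\le\eta D+c(\eta).$$

*This bound is also met by a randomized encoder whose output has the same law as $f_n(X^n)$.*

b) *For $D>\inf_\mu\mathsf T_\rho(\mu)$,*

$$\mathsf D^{\rm re}(\infty,D)=\min_{\eta\ge0}\big(\eta D+c(\eta)\big).\tag{5}$$

Thus $\mathsf D^{\rm re}(\infty,\cdot)$ is the least concave nondecreasing function above the points $(\mathsf T_\rho(\mu),\mathsf T_{\tilde\rho}(\mu))$. Theorem 3 of [1] expresses $\mathsf D_{\rho,\tilde\rho}(\infty,D)$ in the form (5), with $\mathbb E_P\sup_y(\tilde\rho(X,y)-\eta\rho(X,y))$ in place of $c(\eta)$. Re-encoding replaces a pointwise comparison of the two measures by a comparison of their transport costs.

**Example 1.** Let $P$ be uniform on $\mathcal X=\mathcal Y=\{0,1\}^m$. Let $\rho(x,y)=\mathbb 1\{x\ne y\}$ count symbol errors, and let $\tilde\rho(x,y)$ be the fraction of bits in error. Take $0<D\le1/2$. Then $\mathsf D_{\rho,\tilde\rho}(\infty,D)=D$, since each symbol error may flip all bits.

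Write $|x|$ for Hamming weight, and let $\psi(t)$ be the maximum of $\sum_xa(x)|x|/m$ over all $0\le a\le P$ of total mass $t$. This function is concave and nondecreasing. The cost $\mathsf T_\rho(\mu)$ is the total variation distance between $P$ and $\mu$. Leaving their common mass in place and coupling the rest independently gives $\mathsf T_{\tilde\rho}(\mu)\le\psi(\mathsf T_\rho(\mu))$.

Conversely, take $a$ attaining $\psi(D)$ and set $\mu=P-a+D\delta_0$. Then $\mathsf T_\rho(\mu)\le D$, and comparing mean weights gives $\mathsf T_{\tilde\rho}(\mu)\ge\psi(D)$. By Theorem 2 and the Cauchy–Schwarz inequality,

$$\mathsf D^{\rm re}(\infty,D)=\psi(D)\le D/2+\sqrt{D/(4m)}.$$

For large $m$, re-encoding nearly halves the guarantee. $\Diamond$

**Example 2.** On $\mathbb R^m$, let $\rho=\|y-x\|_2^2$ and $\tilde\rho=w_x\|y-x\|_2^2$, with $w>0$ and $\mathbb E(1+w_X)(1+\|X\|_2^2)<\infty$. If $w$ is essentially unbounded, then $\mathsf D_{\rho,\tilde\rho}(\infty,D)=\infty$ for all $D>0$ [1, Example 1]. However, the independent coupling gives

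$$\mathsf T_{\tilde\rho}(\mu)\le2\mathbb E\big(w_X\|X\|_2^2\big)+4(\mathbb Ew_X)\big(\mathbb E\|X\|_2^2+\mathsf T_\rho(\mu)\big).$$

Hence $\mathsf D^{\rm re}(\infty,D)$ is finite. $\Diamond$

An encoder may be unable to search the codebook. A *black-box re-encoder with $N$ calls* is a randomized algorithm that sees the source sequence, evaluates $f_n$ at up to $N$ adaptively chosen inputs, and outputs one of the returned codewords. It may depend on $n,P,\rho,\tilde\rho,R,D$, but it has no other access to $f_n$. For finite alphabets, define

$$\mathsf D^{\rm pre}(R,D)\triangleq\max_Q\min_\pi\sum_{\tilde x,x,y}\pi(\tilde x,x)Q(y|x)\tilde\rho(\tilde x,y),\tag{6}$$

where $Q$ is constrained as in (3) and $\pi$ ranges over couplings of $P$ with itself.

**Theorem 3.** *Let the alphabets be finite, $0<R<\infty$, and $D>\mathsf D_\rho(R)$. Call a code admissible if it has rate at most $R$ and $\rho$-distortion at most $D$.*

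a) *There is a memoryless channel from $\mathcal X$ to $\mathcal X$ such that passing the source through it, and then through any admissible code, gives $\tilde\rho$-distortion at most $\mathsf D^{\rm pre}(R,D)$.*

b) *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $n$, every black-box re-encoder with at most $e^{\gamma n}$ calls has $\tilde\rho$-distortion at least $\mathsf D^{\rm pre}(R,D)-\varepsilon$ on some admissible code.*

In Example 1, the channel that flips all bits with probability $D$ shows that $\mathsf D^{\rm pre}(R,D)=D$ for $R\ge m\log2$. Guaranteeing any of the gain found there therefore takes exponentially many calls.

### B. Gaussian Sources

We now return to unrestricted encoders. Let $\mathcal X=\mathcal Y=\mathbb R^m$ and

$$\rho(x,y)=(y-x)^\top A(y-x),\qquad\tilde\rho(x,y)=(y-x)^\top B(y-x),$$

with $A$ and $B$ positive definite. A change of coordinates reduces any nondegenerate Gaussian source to $P=\mathcal N(0,I)$. We write $\|\cdot\|_*$ for the sum of singular values.

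**Theorem 4.** *In this setting, for $0\le R\le\infty$ and $D\ge\mathsf D_\rho(R)$,*

$$\mathsf D^{\rm re}(R,D)=\max\big\{\operatorname{tr}B(I+K)-2\|BC\|_*\big\},\tag{7}$$

*where the maximum is over $m\times m$ matrices $K,C,N$ with*

$$\begin{pmatrix}K&C\\C^\top&I-N\end{pmatrix}\succeq0,\quad N\succeq0,\quad\det N\ge e^{-2R},\quad\operatorname{tr}A(I+K)-2\operatorname{tr}AC\le D.$$

*For every code $f_n$ of rate at most $R$ and $\rho$-distortion at most $D$, there is an orthogonal matrix $O$ such that the encoder $x^n\mapsto f_n(Ox_1,\dots,Ox_n)$ meets this guarantee.*

The objective in (7) is concave and the feasible set is convex. Replacing $\|BC\|_*$ by $\operatorname{tr}BC$ gives $\mathsf D_{\rho,\tilde\rho}(R,D)$, because (3) reduces to the same constraints on second moments. The codebooks used for the lower bound have $m$ layers, in directions that depend on $B$.

**Example 3.** Let $0<R<\infty$ and $D=\mathsf D_\rho(R)$. Reverse water-filling at level $\theta$ forces $C=K=(I-\theta A^{-1})_+$. Therefore

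$$\mathsf D_{\rho,\tilde\rho}(R,D)-\mathsf D^{\rm re}(R,D)=2\big(\|BK\|_*-\operatorname{tr}BK\big).$$

Re-encoding strictly improves the guarantee if and only if $B$ and $K$ do not commute.

For $A=I$ they commute, and $\mathsf D^{\rm re}(R,D)=e^{-2R/m}\operatorname{tr}B$. At high rate, $\mathsf D_{\tilde\rho}(R)=me^{-2R/m}(\det B)^{1/m}$, and for $m\ge2$ the ratio of the two is unbounded over $B$. So optimality for squared error does not imply the near-universality that [7] obtains for a well-chosen codebook. $\Diamond$

### C. Optimal Codebooks

We always have $\mathsf D^{\rm re}(R,\mathsf D_\rho(R))\ge\mathsf D_{\tilde\rho}(R)$ for finite alphabets, by Theorem 1 with one layer. Equality means that every asymptotically $\rho$-optimal sequence of codebooks of rate $R$ is asymptotically $\tilde\rho$-optimal as well.

Call a joint law $Q$ *$\rho$-optimal* if $Q_{\mathcal X}=P$, $I(Q)\le R$, and $\mathbb E_Q\rho=\mathsf D_\rho(R)$. These laws form a convex set. Fix one whose $\mathcal Y$-marginal $\mu_0$ has the largest support, denoted $\mathcal Y_0$, and let $W(x|y)$ be its backward channel. For a law $\mu$ on $\mathcal Y_0$, write $\mu\times W$ for the joint law and $\mu W$ for its $\mathcal X$-marginal.

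**Theorem 5.** *Let the alphabets be finite and $0<R<\infty$. Suppose that $\mathsf D_\rho$ and $\mathsf D_{\tilde\rho}$ are strictly decreasing on $[0,R]$. Then*

$$\mathsf D^{\rm re}(R,\mathsf D_\rho(R))=\mathsf D_{\tilde\rho}(R)$$

*if and only if there is a channel $\tilde W$ such that $\mu_0\times\tilde W$ is $\tilde\rho$-optimal and*

$$\mathrm{KL}(\mu\tilde W\|P)\le\mathrm{KL}(\mu W\|P)\qquad\text{for every law }\mu\text{ on }\mathcal Y_0.\tag{8}$$

We apply this to weights that are seen only by the encoder.

**Corollary 6.** *Let $X=(S,\Omega)$, where $S$ is uniform on $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$. Let the weight $\Omega\ge0$ be finite-valued, nonconstant, and independent of $S$. Put $\rho=\mathbb 1\{s\ne y\}$ and $\tilde\rho=\omega\mathbb 1\{s\ne y\}$, and let $0<R<\Pr(\Omega>0)\log q$. Then $\mathsf D^{\rm re}(R,\mathsf D_\rho(R))=\mathsf D_{\tilde\rho}(R)$ if and only if $q=2$.*

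*Remark.* Uniform random codebooks are optimal for both measures for every $q$ (cf. [4]). For $q=2$, all Hamming-optimal codebooks share this property. For $q\ge3$, some two-layer Hamming-optimal codebooks do not.

## III. Proofs

Throughout, $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else. If a random sequence $V^n$ takes at most $M$ values, then, since the source is i.i.d.,

$$I(X_T;V_T)\le\frac1nI(X^n;V^n)\le\frac1n\log M.\tag{9}$$

We also use the following *compactness property*. For a finite set $\mathcal U$, identify a joint law of $(X,U)$ with $X\sim P$ with its kernel in $L^\infty(P)^{\mathcal U}$. These kernels form a weak-* sequentially compact set. The law of $U$ depends continuously on the kernel, and so does $\mathbb Eg(X,U)$ if every $g(\cdot,u)$ is integrable. The mutual information between $X$ and any function of $U$ is lower semicontinuous, being a supremum of continuous functions over finite partitions of $\mathcal X$. In particular, by (1), the minimum defining $\mathsf T_\rho$ is attained, and $\mathsf T_\rho$ is convex and lower semicontinuous on the laws on any finite set.

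### A. Proof of Theorem 1

Fix $\varepsilon>0$, and let $F$ be the range of $\phi$. By (1), there are a finite-valued function $Z$ of $X$ and a function $\bar\rho$ such that

$$\mathbb E\max_{y\in F}|\rho(X,y)-\bar\rho(Z,y)|\le\varepsilon.$$

Build a tree of depth $k$ in which each node at depth $j-1$ has

$$\big\lceil\exp\big(n(I(Z;U_j|U^{j-1})+\varepsilon/(2k))\big)\big\rceil$$

children. Label each child with a sequence of length $n$, drawn memorylessly from $P_{U_j|U^{j-1}}$ given the labels of its ancestors. For large $n$, there are at most $\exp(n(I(X;U^j)+\varepsilon))$ nodes at depth $j$.

Apply the covering lemma [16, Lemma 3.3] at each depth. For any fixed tolerance, with probability tending to one some path from the root to a leaf has labels jointly typical with $Z^n$. Fix trees for which this probability, now over $Z^n$ alone, tends to one. Discard the leaves whose path labels have joint type farther than $\varepsilon$ from the law of $U^k$. Applying $\phi$ letter by letter to the remaining paths gives a codebook $\mathcal C$. For small tolerance and large $n$,

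$$r(\mathcal C)\le R+\varepsilon,\qquad\rho(\mathcal C)\le\mathbb E\bar\rho(Z,Y)+2\varepsilon\le D+3\varepsilon.$$

Now let an optimal encoder for $\tilde\rho$ choose a remaining leaf, and let $\hat U_j$ be the $T$th letter of the label at depth $j$ on its path. The law of $\hat U^k$ is within $\varepsilon$ of that of $U^k$. Moreover, by (9),

$$I(X_T;\hat U^j)\le I(X;U^j)+\varepsilon,\qquad\mathbb E\tilde\rho(X_T,\phi(\hat U^k))=\tilde\rho(\mathcal C).$$

Let $\varepsilon\to0$. By the compactness property and (2), a limit point of the laws of $(X_T,\hat U^k)$ satisfies (4).

### B. Proof of Theorem 2

For finite $F\subset\mathcal Y$ and $b:F\to\mathbb R$,

$$\mathbb E\min_{y\in F}\big(\rho(X,y)+b(y)\big)=\min_{\mu\text{ on }F}\big(\mathsf T_\rho(\mu)+\mathbb E_\mu b\big),\tag{10}$$

because both sides minimize $\mathbb E(\rho(X,Y)+b(Y))$ over all $F$-valued $Y$. Applying (10) to $\tilde\rho$ and to $\eta\rho$ gives

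$$\mathbb E\min_{y\in F}\big(\tilde\rho(X,y)+b(y)\big)\le\mathbb E\min_{y\in F}\big(\eta\rho(X,y)+b(y)\big)+c(\eta).\tag{11}$$

For $\beta:\mathcal C\to\mathbb R$ and $0\le i\le n$, put

$$\Phi_i(\beta)\triangleq\mathbb E\min_{y^n\in\mathcal C}\Big(\sum_{j\le i}\tilde\rho(X_j,y_j)+\eta\sum_{j>i}\rho(X_j,y_j)+n\beta(y^n)\Big).$$

Fix $i\ge1$ and condition on $(X_j)_{j\ne i}$. Let $F$ be the set of $i$th letters of codewords. For $y\in F$, let $b(y)$ be the minimum, over codewords with $y_i=y$, of the expression in parentheses with the term for coordinate $i$ omitted. Since $X_i$ still has law $P$, (11) gives $\Phi_i(\beta)\le\Phi_{i-1}(\beta)+c(\eta)$. If $\nu$ is the law of $f_n(X^n)$, it follows that

$$\frac1n\Phi_n(\beta)\le\frac1n\Phi_0(\beta)+c(\eta)\le\eta D+\mathbb E_\nu\beta+c(\eta).$$

The case $\beta=0$ is the first claim of part a. By (10) for $(P^n,\tilde\rho_n)$ and the Fenchel–Moreau theorem,

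$$\mathsf T_{\tilde\rho_n}(\nu)=\sup_\beta\Big(\frac1n\Phi_n(\beta)-\mathbb E_\nu\beta\Big)\le\eta D+c(\eta).$$

An optimal coupling of $P^n$ and $\nu$ is the required randomized encoder. This proves part a and the upper bound in (5).

For the lower bound, let $G(D)$ be the supremum of $\sum_up_u\mathsf T_{\tilde\rho}(\mu_u)$ over finite mixtures with $\sum_up_u\mathsf T_\rho(\mu_u)\le D$. Given such a mixture, let $U_1\sim p$. Conditionally on $U_1=u$, let $(X,Y)$ be a coupling attaining $\mathsf T_\rho(\mu_u)$. Then $X$ is independent of $U_1$. Apply Theorem 1 with $U_2=Y$. The resulting $\tilde X$ is also independent of $U_1$, so given $U_1=u$ the pair $(\tilde X,Y)$ couples $P$ and $\mu_u$. Hence $\mathsf D^{\rm re}(\infty,D)\ge G(D)$.

If $G(D)=\infty$, we are done. Otherwise, $G$ is concave, nondecreasing, and finite at the interior point $D$ of its domain, so it has a supergradient $\eta\ge0$ there. For every $\mu$,

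$$\mathsf T_{\tilde\rho}(\mu)\le G(\mathsf T_\rho(\mu))\le G(D)+\eta(\mathsf T_\rho(\mu)-D).$$

Thus $\eta D+c(\eta)\le G(D)$, which proves (5).

### C. Proof of Theorem 3

The sum in (6) is bilinear in $(\pi,Q)$, and both variables range over compact convex sets. By the minimax theorem, some $\pi^*$ makes it at most $\mathsf D^{\rm pre}(R,D)$ for all feasible $Q$. Call the source $\tilde X^n$, pass it through the memoryless channel $\pi^*(x|\tilde x)$ to obtain $X^n\sim P^n$, and set $Y^n=f_n(X^n)$. By (9), the law $Q$ of $(X_T,Y_T)$ is feasible. Each $\tilde X_i-X_i-Y_i$ is a Markov chain, so $\mathbb E\tilde\rho_n(\tilde X^n,Y^n)$ equals the sum in (6) at $(\pi^*,Q)$. This proves part a.

For part b, let $\Psi(Q)$ be the inner minimum in (6). It is continuous in $Q$. Since $R>0$ and $D>\mathsf D_\rho(R)$, a strictly feasible law exists. Mixing it with a maximizer gives $Q$ with

$$I(Q)<R,\qquad\mathbb E_Q\rho<D,\qquad\Psi(Q)\ge\mathsf D^{\rm pre}(R,D)-\varepsilon.$$

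Choose joint types $Q_n\to Q$. Let $\mathcal T$ be the type class of the $\mathcal X$-marginal of $Q_n$, and let $\tau$ map each sequence to a nearest point of $\mathcal T$ in Hamming distance.

For $\tilde x^n\in\mathcal X^n$ and $x^n\in\mathcal T$, call $y^n$ *lucky* if

$$\tilde\rho_n(\tilde x^n,y^n)<\frac1n\sum_{i=1}^n\sum_yQ_n(y|x_i)\tilde\rho(\tilde x_i,y)-\varepsilon.\tag{12}$$

Under the memoryless channel $Q_n(\cdot|\cdot)$ with input $x^n$, Hoeffding's inequality makes this exponentially unlikely, uniformly in $(\tilde x^n,x^n)$. The outputs having joint type $Q_n$ with $x^n$ are equally likely and have total probability at least $(n+1)^{-|\mathcal X||\mathcal Y|}$. So for some $\gamma>0$ and all large $n$, at most a fraction $e^{-2\gamma n}$ of them are lucky. We may assume $3\gamma<R-I(Q)$.

Draw $\lfloor e^{nR}\rfloor$ words independently and uniformly from the type class of the $\mathcal Y$-marginal of $Q_n$. Let $J(x^n)$ be the set of indices of words having joint type $Q_n$ with $x^n$. Its size is binomial with mean $a_n\ge e^{3\gamma n}$ for large $n$. The number of lucky indices in it is binomial with mean at most $a_ne^{-2\gamma n}$. By the Chernoff bound, the size is at least $a_n/2$ and the number of lucky indices is at most $2a_ne^{-2\gamma n}$, except with doubly exponentially small probability. There are only exponentially many pairs $(\tilde x^n,x^n)$, so we can fix words for which both bounds hold for all pairs.

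Choose $j(x^n)$ uniformly from $J(x^n)$, independently over $x^n\in\mathcal T$. Let $f_n$ map any $z^n\in\mathcal X^n$ to the word with index $j(\tau(z^n))$. The map $\tau$ changes a vanishing fraction of source letters on average, so for large $n$ every realization of $f_n$ is admissible.

Fix a re-encoder and a source sequence $\tilde x^n$. A call either repeats an earlier value of $\tau$ or reveals a fresh independent index. The probability that any of $e^{\gamma n}$ calls returns a lucky word is thus at most $4e^{-\gamma n}$. The double sum in (12) is the sum in (6), evaluated at $Q_n$ and at the joint type of $(\tilde x^n,x^n)$. If the type of $\tilde x^n$ is close to $P$ and $n$ is large, then by compactness it is at least $\Psi(Q)-\varepsilon$.

Averaged over the source and over $f_n$, the distortion is therefore at least $\Psi(Q)-3\varepsilon$ for large $n$. Some realization of $f_n$ gives at least this average. Replacing $\varepsilon$ by $\varepsilon/4$ proves part b.

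### D. Proof of Theorem 4

We first prove the upper bound. Given a code, set $Y^n=f_n(X^n)$, $\hat X=\mathbb E(X_T|Y_T)$, and

$$K=\mathbb EY_TY_T^\top,\qquad C=\mathbb EY_TX_T^\top,\qquad N=I-\mathbb E\hat X\hat X^\top.$$

The block matrix in the theorem is the second moment matrix of $(Y_T,\hat X)$, and $N$ is the covariance of $X_T-\hat X$. By (9) and the Gaussian maximum entropy bound, $R\ge-\frac12\log\det N$. Hence $(K,C,N)$ is feasible.

For orthogonal $O$, the rotated source has the same law as the original one. The encoder in the theorem therefore has distortion

$$\operatorname{tr}B(I+K)-2\operatorname{tr}OBC.$$

By the singular value decomposition, some $O$ gives $\operatorname{tr}OBC=\|BC\|_*$. The feasible sets are compact, since the constraints imply $0\preceq N\preceq I$, $CC^\top\preceq K$, and $\sqrt{\operatorname{tr}AK}\le\sqrt{\operatorname{tr}A}+\sqrt D$. The sets for $(R+\delta,D+\delta)$ decrease to the set for $(R,D)$, so the bound survives the limit in (2).

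For the lower bound, fix a feasible triple. Mix it with a small amount of $(I,0,I/2)$, and then perturb $C$ slightly. By upper semicontinuity of $\mathsf D^{\rm re}$, it suffices to treat the resulting triples. We may thus assume that $N$ and the block matrix are positive definite and that $C$ is invertible.

Let $(X,Y)$ be centered and jointly Gaussian with $X\sim P$, $\mathbb EYY^\top=K$, and $\mathbb EYX^\top=C$. Then $\mathbb E\rho(X,Y)\le D$. Also $I(X;Y)\le R$, because $\operatorname{Cov}(X|Y)=I-C^\top K^{-1}C\succeq N$. Define the positive definite matrices

$$\Delta\triangleq K-CC^\top,\qquad H\triangleq(C^\top B^2C)^{1/2},\qquad\Lambda\triangleq C^{-\top}HC^{-1}.$$

Here $\Delta=\operatorname{Cov}(Y|X)$, and

$$\operatorname{tr}(B\Lambda^{-1}B)=\operatorname{tr}(\Lambda CC^\top)=\operatorname{tr}H=\|BC\|_*.\tag{13}$$

Diagonalizing $\Delta^{1/2}\Lambda\Delta^{1/2}$ gives an invertible $L$ with

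$$L\Delta L^\top=I,\qquad\Lambda=L^\top\operatorname{diag}(\lambda_1,\dots,\lambda_m)L,\qquad\lambda_1\ge\dots\ge\lambda_m>0.$$

Our layers are the coordinates of $V=LY$, in this order.

Quantize each coordinate of $V$ separately to finitely many values, so that the quantized vectors $V_{(\ell)}$ tend to $V$ in mean square. Apply Theorem 1 to these layers, with reconstruction $L^{-1}V_{(\ell)}$ and distortion levels whose limit is at most $D$. The resulting pairs $(\tilde X_\ell,V_{(\ell)})$ have uniformly integrable squared norms, so a subsequence converges weakly together with its second moments. Mutual information is lower semicontinuous under weak convergence, and $\mathsf D^{\rm re}$ is upper semicontinuous. We obtain a coupling of $Y$ with $\tilde X\sim P$ such that

$$I(\tilde X;V^j)\le I(X;V^j)\quad(1\le j\le m),\qquad\mathbb E\tilde\rho(\tilde X,Y)\le\mathsf D^{\rm re}(R,D).\tag{14}$$

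Let $\tilde C=\mathbb EY\tilde X^\top$. The error $Y-\tilde C\tilde X$ has covariance $\tilde\Delta=K-\tilde C\tilde C^\top$. Hence the $i$th diagonal entry $d_i$ of $L\tilde\Delta L^\top$ is the mean square error of an estimate of $V_i$ from $\tilde X$. By the Gaussian maximum entropy bound,

$$I(\tilde X;V^j)\ge h(V^j)-\frac j2\log\Big(2\pi e\,\frac{d_1+\dots+d_j}j\Big).$$

On the other hand, $I(X;V^j)=h(V^j)-\frac j2\log(2\pi e)$, because $\operatorname{Cov}(V|X)=I$. So (14) gives $d_1+\dots+d_j\ge j$ for every $j$. With $\lambda_{m+1}=0$, summation by parts yields

$$\operatorname{tr}\Lambda\tilde\Delta=\sum_{j=1}^m(\lambda_j-\lambda_{j+1})(d_1+\dots+d_j)\ge\sum_{j=1}^m\lambda_j=\operatorname{tr}\Lambda\Delta.$$

Equivalently, $\operatorname{tr}(\Lambda\tilde C\tilde C^\top)\le\operatorname{tr}(\Lambda CC^\top)$. Expanding the squared Frobenius norm of $\Lambda^{-1/2}B-\Lambda^{1/2}\tilde C$ and using (13), we find

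$$2\operatorname{tr}B\tilde C\le\operatorname{tr}(B\Lambda^{-1}B)+\operatorname{tr}(\Lambda\tilde C\tilde C^\top)\le2\|BC\|_*.$$

By (14),

$$\mathsf D^{\rm re}(R,D)\ge\operatorname{tr}B(I+K)-2\operatorname{tr}B\tilde C\ge\operatorname{tr}B(I+K)-2\|BC\|_*,$$

as required.

### E. Proof of Theorem 5

By strict monotonicity, every $\rho$-optimal law has mutual information exactly $R$. Two such laws have the same backward channel at every letter that both use. Otherwise, by strict concavity of entropy, their midpoint would have mutual information below $R$. Thus every $\rho$-optimal law has the form $\mu\times W$ with $\mu$ supported in $\mathcal Y_0$. Likewise, every $\tilde\rho$-optimal law has mutual information $R$, and at most one of them has $\mathcal Y$-marginal $\mu_0$.

*Necessity.* Fix a law $\mu$ on $\mathcal Y_0$ and a small $\varepsilon>0$. Let $U_1$ be Bernoulli with mean $\varepsilon$. Let $Y$ have law $\mu$ given $U_1=1$, and law $(\mu_0-\varepsilon\mu)/(1-\varepsilon)$ given $U_1=0$. Generate $X$ from $Y$ through $W$, so that $I(X;U_1,Y)=R$. Theorem 1 with $U_2=Y$ gives $\tilde X\sim P$ with

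$$I(\tilde X;U_1)\le I(X;U_1),\qquad I(\tilde X;U_1,Y)\le R,\qquad\mathbb E\tilde\rho(\tilde X,Y)\le\mathsf D_{\tilde\rho}(R).$$

The law of $(\tilde X,Y)$ is therefore $\tilde\rho$-optimal. It equals $\mu_0\times\tilde W$ for a channel $\tilde W$ that does not depend on $\mu$ or $\varepsilon$. Since $I(\tilde X;Y)=R$, the chain $U_1-Y-\tilde X$ is Markov. As $P$ has full support,

$$I(\tilde X;U_1)=\varepsilon\,\mathrm{KL}(\mu\tilde W\|P)+O(\varepsilon^2),\qquad I(X;U_1)=\varepsilon\,\mathrm{KL}(\mu W\|P)+O(\varepsilon^2).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (8).

*Sufficiency.* Let $\bar d$ denote the least expected fraction of differing letters over couplings of two laws on $\mathcal X^n$. Marton's inequality [17] states that, for a product law $\Pi$ and any law $\Pi'$,

$$\bar d(\Pi',\Pi)\le\sqrt{\mathrm{KL}(\Pi'\|\Pi)/(2n)}.\tag{15}$$

Take a sequence of codebooks attaining the limit in (2) at $D=\mathsf D_\rho(R)$. All limits below are along this sequence. Let $Y^n$ be a $\rho$-nearest codeword to $X^n$. By (9), after passing to a subsequence, the law of $(X_T,Y_T)$ tends to a $\rho$-optimal law $\mu_1\times W$.

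Obtain $Z^n$ from $Y^n$ by replacing each letter outside $\mathcal Y_0$ with a fixed letter of $\mathcal Y_0$. Then $\Pr(Z_T\ne Y_T)\to0$ and $I(X_T;Z_T)\to R$. Let $\nu$ be the law of $Z^n$, and let $\hat W$ be the conditional law of $X_T$ given $Z_T$. By (9),

$$\frac1n\mathbb E\,\mathrm{KL}\big(P_{X^n|Z^n}\,\|\,\hat W^n(\cdot|Z^n)\big)=\frac1nI(X^n;Z^n)-I(X_T;Z_T)\to0.$$

Applying (15) given $Z^n$ shows that $\bar d(P^n,\nu\hat W^n)\to0$. Since $\hat W(\cdot|y)\to W(\cdot|y)$ whenever $\mu_1(y)>0$, also $\delta\triangleq\bar d(P^n,\nu W^n)\to0$. Let $h_b$ denote binary entropy. Fano's inequality, applied to an optimal coupling, gives

$$\frac1n\mathrm{KL}(\nu W^n\|P^n)\le h_b(\delta)+\delta\log|\mathcal X|+\delta\max_x\log\frac1{P(x)}\to0.\tag{16}$$

Next, pass the first $i$ letters of $Z^n$ through $\tilde W$ and the rest through $W$, and call the output law $\Pi_i$. The outputs outside coordinate $i$, denoted $\Xi$, have the same joint law with $Z_i$ in the constructions of $\Pi_{i-1}$ and $\Pi_i$. Let $\mu_\Xi$ be the law of $Z_i$ given $\Xi$. By the chain rule and (8),

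$$\mathrm{KL}(\Pi_i\|P^n)-\mathrm{KL}(\Pi_{i-1}\|P^n)=\mathbb E\big(\mathrm{KL}(\mu_\Xi\tilde W\|P)-\mathrm{KL}(\mu_\Xi W\|P)\big)\le0.$$

Summing over $i$ and using (16) and (15), we get $\bar d(\nu\tilde W^n,P^n)\to0$. We can therefore pass $Z^n$ through $\tilde W^n$ and change a vanishing fraction of letters to obtain $\tilde X^n\sim P^n$. As $Y^n$ is a codeword and $\tilde\rho$ is bounded,

$$\tilde\rho(\mathcal C)\le\mathbb E\tilde\rho_n(\tilde X^n,Y^n)\to\mathbb E_{\mu_1\times\tilde W}\tilde\rho.$$

It remains to identify this limit. Write $\mu_0=\varepsilon\mu_1+(1-\varepsilon)\mu_2$, with $0<\varepsilon<1$ and $\mu_2$ a law on $\mathcal Y_0$. By linearity, both $\mu_1$ and $\mu_2$ satisfy

$$\mu_iW=P,\qquad\sum_y\mu_i(y)\,\mathrm{KL}(W(\cdot|y)\|P)=R.$$

Applying (8) to $\mu_i$ and to point masses gives $\mu_i\tilde W=P$ and $I(\mu_i\times\tilde W)\le R$. So both laws $\mu_i\times\tilde W$ have $\tilde\rho$-distortion at least $\mathsf D_{\tilde\rho}(R)$. Their mixture $\mu_0\times\tilde W$ has exactly this distortion, and hence so does each of them.

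### F. Proof of Corollary 6

Both distortion-rate functions are convex, vanish at $\log q$, and are positive at $R$. For $\tilde\rho$, positivity holds because zero distortion forces $I(S;Y|\Omega)\ge\Pr(\Omega>0)\log q$. Both are thus strictly decreasing on $[0,R]$, and Theorem 5 applies.

Let $W_t(s|y)=t\mathbb 1\{s=y\}+(1-t)/q$. Let $g_\mu(t)$ be the relative entropy of $\mu W_t$ with respect to the uniform law, and write $g$ for $g_\mu$ when $\mu$ is a point mass. Averaging over permutations of the $q$ symbols preserves optimality. We may therefore take $\mu_0$ uniform, and the optimal backward channels have the form

$$W(s,\omega|y)=P_\Omega(\omega)W_\sigma(s|y),\qquad\tilde W(s,\omega|y)=P_\Omega(\omega)W_{\sigma_\omega}(s|y).$$

The first parameter does not depend on $\omega$ because $g$ is strictly convex. We have $g(\sigma)=\mathbb Eg(\sigma_\Omega)=R$ and $0<\sigma<1$. By the uniqueness noted in Section III-E, this $\tilde W$ is the only candidate in Theorem 5.

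Each $\sigma_\omega$ is nonnegative, since replacing a negative value by zero would lower the rate without raising the distortion. Moreover, $\sigma_\Omega$ is nonconstant. If it were constant, it would equal $\sigma$. For weights $\omega>\omega'$, we could then raise $\sigma_\omega$ by $\varepsilon/P_\Omega(\omega)$ and lower $\sigma_{\omega'}$ by $\varepsilon/P_\Omega(\omega')+O(\varepsilon^2)$, keeping the rate fixed and lowering the distortion.

Condition (8) now reads

$$\mathbb Eg_\mu(\sigma_\Omega)\le g_\mu(\sigma)\qquad\text{for all }\mu.\tag{17}$$

We have $g_\mu(0)=g_\mu'(0)=0$. So if $g_\mu''/g''$ is (strictly) monotone on $(0,1)$, then $g_\mu'/g'$ is (strictly) monotone in the same direction. The latter ratio at $t$ is the derivative of $g_\mu\circ g^{-1}$ at $g(t)$.

For $q=2$, put $a=|\mu(1)-\mu(2)|$. Then

$$\frac{g_\mu''(t)}{g''(t)}=\frac{a^2(1-t^2)}{1-a^2t^2}$$

is nonincreasing, so $g_\mu\circ g^{-1}$ is concave. This is Mrs. Gerber's lemma [18]. Jensen's inequality gives (17).

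For $q\ge3$, a law $\mu$ that is uniform on $k$ symbols has

$$g_\mu''(t)=\frac{q-k}{(k+(q-k)t)(1-t)}.$$

The case $k=1$ gives $g''$. For $k=q-1$,

$$\frac{g_\mu''(t)}{g''(t)}=\frac{1+(q-1)t}{(q-1)(q-1+t)},$$

which is strictly increasing because $(q-1)^2>1$. Thus $g_\mu\circ g^{-1}$ is strictly convex. Since $\sigma_\Omega$ is nonconstant, Jensen's inequality is strict and (17) fails.

## IV. Conclusion

We studied how much of a distortion mismatch remains when the decoder is fixed and the encoder is free. Under the integrability condition (1), the rate-independent guarantee is determined by two single-letter transport costs. At finite rate, we found the guarantee for Gaussian sources with positive definite quadratic measures. For finite alphabets, under the conditions of Theorems 3 and 5, we found the black-box guarantee and the criterion for optimality to transfer between measures.

We have not determined $\mathsf D^{\rm re}(R,D)$ for general sources at finite rate. Theorem 1 bounds it from below, and Theorem 2 and, for finite alphabets, Theorem 3a bound it from above. The coordinate replacement behind Theorem 2 does not use the size of the codebook, and we do not know whether the bound of Theorem 1 is always tight.

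## References

[1] U. Niesen, D. Shah, and G. Wornell, "Source coding with mismatched distortion measures," arXiv:0804.0635, 2008.

[2] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[3] M. Kanabar and J. Scarlett, "Mismatched rate-distortion theory: Ensembles, bounds, and general alphabets," arXiv:2203.15193, 2022.

[4] E. Martinian, G. W. Wornell, and R. Zamir, "Source coding with encoder side information," arXiv:cs/0412112, 2004.

[5] A. Mahmood and A. B. Wagner, "Lossy compression with universal distortion," arXiv:2110.07022, 2021.

[6] N. Merhav, "$D$-semifaithful codes that are universal over both memoryless sources and distortion measures," arXiv:2203.03305, 2022.

[7] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[8] O. G. Guleryuz et al., "Sandwiched compression: Repurposing standard codecs with neural network wrappers," arXiv:2402.05887, 2024.

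[9] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588, 2025.

[10] J. Liu, "Simple and sharp generalization bounds via lifting," arXiv:2508.18682, 2025.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[13] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770, 2013.

[14] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*. Ph.D. thesis, EPFL, 2011.

[15] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

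[18] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
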